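# The price of ultra-myopic silence sets, for a scalar process with log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-based sampling of a scalar linear system with log-concave, possibly skewed noise, when the probability of silence is prescribed for every tick. Rabi, Wu, Singh and Johansson proposed the ultra-myopic scheme, which picks each silence set to minimize the current distortion alone. We ask how much this scheme can lose against the best causal scheme with the same budget. We show that over $T$ ticks the worst-case ratio of mean square errors is: (i) at least of order $\log^2T$, even for time-invariant systems with IID exponential noise, and (ii) at most of order $\log^8T$. Further we show that cutting equal probabilities from the two tails loses at most a factor of four, for every system, budget and horizon. This factor is sharp.

## I. Introduction

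Consider a sensor that watches a scalar process, and has just reported its value to a remote estimator. At each later tick it stays silent if the process lies in a *silence set*, and otherwise it sends the next sample. A communication budget fixes how likely silence must be at each tick. The choice of a silence set has two effects. It determines the present estimation error, and it shapes the density from which all later silence sets must be cut.

### A. Previous results

When the noise is symmetric and unimodal, symmetric intervals are optimal [2]–[5]. Hajek, Mitzel and Yang [2] introduced the rearrangement argument behind these results. The iterative method of Molin and Hirche [6] can be run for any density, but their guarantee of global optimality also assumes symmetry and unimodality.

Henningsson and Åström [7] used the fact that conditioning on an interval preserves log-concavity. Prescribing the law of the sampling time makes our setting a discrete, two-sided relative of the inverse first-passage problem [8].

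### B. How much does myopia cost?

Rabi, Wu, Singh and Johansson [1] treat log-concave densities without symmetry. For a single random variable, they show that the best silence interval is essentially unique and can be found by centering. For a process, they propose to use this interval at every tick, ignoring its effect on the future. They call this choice *ultra-myopic*. They describe it as suboptimal, but do not quantify the loss.

Is the loss bounded by a constant? If it is not, does some equally simple scheme have a bounded loss? We know of no earlier answer to either question.

### C. Our results

In Section II we formulate the problem and study a single cut. In Section III we show that equal-tail intervals are within a sharp factor of four of the optimum.

In Section IV we show that the ultra-myopic scheme has no constant guarantee. Over $T$ ticks it can lose to equal tails by a factor of order $\log^2T$.

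Finally, in Section V we show that its loss is at most of order $\log^8T$. Thus the price of myopia is polylogarithmic. We do not determine the exact exponent.

## II. Each myopic cut contracts the variance

**Problem 1.** Let $X_0=0$ and
$$X_t=A_tX_{t-1}+W_t,\qquad 1\le t\le T,$$
where the $A_t$ are nonzero constants, and the $W_t$ are independent with log-concave densities. A budget $\eta_1,\dots,\eta_T\in(0,1]$ is given. A possibly randomized stopping time $\tau\ge1$ is *admissible* if
$$\mathbb P[\tau>t\mid\tau>t-1]\ge\eta_t\quad\text{for all }t\le T .$$
Its distortion at tick $t$ is $D_t=\operatorname{Var}[X_t\mid\tau>t]$. Let $D_t^*$ be the infimum of $D_t$ over admissible $\tau$. We compare two schemes with this benchmark. Each cuts a silence set from the *predicted density*, which is that of $X_t$ on the event $\tau>t-1$.

- The **ultra-myopic** scheme takes a set of least conditional variance among those of conditional probability at least $\eta_t$. Ties are broken arbitrarily. Its distortion is $D_t^{\rm my}$.
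- The **equal-tail** scheme removes conditional probability $(1-\eta_t)/2$ from each tail. Its distortion is $D_t^{\rm eq}$.

Both schemes have $\mathbb P[\tau>t]=q_t\triangleq\eta_1\cdots\eta_t$, the least admissible value. So upper bounds on $D_t/D_t^*$ that hold for all $t\le T$ carry over to the total error $\sum_t\mathbb P[\tau>t]D_t$.

Both schemes commute with affine changes of variable. Dividing $X_t$ by $A_1\cdots A_t$, we assume that $A_t=1$. Write
$$\sigma_t^2=\operatorname{Var}W_t,\qquad S_{r,t}=W_{r+1}+\dots+W_t,\qquad\sigma_{r,t}^2=\operatorname{Var}S_{r,t}.$$

For either scheme, let $f_t$ be the unnormalized density of $X_t$ on the event $\tau>t$. It is log-concave with mass $q_t$. Denote its support by $[a_t,b_t]$, where the ends may be infinite, and its peak by $M_t$. The peaks are non-increasing in $t$, and we set $M_0=\infty$. For $1\le s\le t$,
$$f_t(x)=\mathbb E\big[f_s(x-S_{s,t});\ a_r\le x-S_{r,t}\le b_r\ \text{ for } s<r\le t\big].\tag{1}$$

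The letters $c,C$ denote positive absolute constants, which may change from line to line.

### A. Facts about log-concave densities

Let $f$ be log-concave, with mass $q$, peak $M$, and variance $D$ after normalization. Its *profile* $I(u)$, for $0<u<q$, is the value of $f$ at the point that has mass $u$ to its left. The profile is concave, and its slope equals that of $\log f$ at the corresponding point. Also
$$\frac{q^2}{12M^2}\le D\le\frac{q^2}{M^2},\tag{2}$$
where the left inequality holds for every density. For these facts see [11, App. B]. Concavity gives
$$I(u)\ge \frac Mq\min(u,q-u),\qquad |I'(u)|\le\frac{M}{\min(u,q-u)}.\tag{3}$$

A centered log-concave variable $S$ of variance $\sigma^2$ obeys $\mathbb P[|S|>v\sigma]\le e^{1-v}$ [12, Lemma 5.7]. So when the noises are centered, Doob's inequality for $\exp(|\cdot|/2\sigma_{s,t})$ gives
$$\mathbb P\Big[\max_{s\le r\le t}|S_{r,t}|>v\,\sigma_{s,t}\Big]\le Ce^{-v/2}.\tag{4}$$

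### B. A single cut

An optimal silence set has probability exactly $\eta$, since otherwise we could discard the points farthest from its mean $\hat x$. It is also centered [1, Lemma 1]: up to a null set, it is the part of the support within some distance of $\hat x$.

Let $[a,b]$ be such an interval, and let the density attain its maximum $M$ over $[a,b]$ at $m$. Define the left and right *deficits*
$$\Delta_L=\int_a^m(1-f/M)\,dx,\qquad\Delta_R=\int_m^b(1-f/M)\,dx .$$

**Lemma 1.** *Let $[a,b]$ be an optimal interval of probability $\eta<1$, for a log-concave density of variance $\sigma^2$.*

1. *If mass is removed on the left, then $\Delta_R\le3\Delta_L$. If mass is removed on the right, then $\Delta_L\le3\Delta_R$.*
2. *The cut does not lower the peak.*
3. *For each $\eta'\in(\eta,1)$, some optimal interval of probability $\eta'$ contains $[a,b]$.*
4. *The conditional variance is at most $\eta^2\sigma^2$.*

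*Proof.* The quantile function has the convex derivative $g=1/I$. Consider any interval $[a,b]$ of probability $\eta$, with quantile range $(\alpha,\beta)$ and conditional mean $\hat x$. With $\bar u=(\alpha+\beta)/2$,
$$(b-\hat x)-(\hat x-a)=\frac2\eta\int_\alpha^\beta(u-\bar u)\,g(u)\,du=\eta^2H(\alpha,\beta),\tag{5}$$
where $H(\alpha,\beta)=\int_0^1v(1-v)\,g'(\alpha+v(\beta-\alpha))\,dv$. For a centered interval, $\alpha>0$ implies $H\le0$, and $\beta<1$ implies $H\ge0$.

(1) On $(\alpha,\beta)$ write $g-1/M=g_L+g_R$, where the two terms are supported on the two sides of the mode. Their integrals are $\Delta_L$ and $\Delta_R$. The function $g_R$ is a mixture of ramps $(u-v)_+$ with $v\ge\alpha$, and each ramp has centroid at least $\bar u+\eta/6$. Hence the integral in (5) is at least $\eta\Delta_R/6-\eta\Delta_L/2$. This proves the first assertion, and reflection proves the second.

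(2) If the peak were lost, say on the left, then $\alpha>0$ and $g$ would be strictly increasing on $(\alpha,\beta)$. This would give $H>0$.

(3) Slide an interval to the right at fixed probability. The variance changes at the rate $[(b-\hat x)^2-(\hat x-a)^2]/\eta$, which has the sign of $H$. Since $H$ is non-decreasing in both arguments, the two implications after (5) are also sufficient for optimality.

Let $(\alpha',\beta')$ be the best range of length $\eta'$ that contains $(\alpha,\beta)$. Suppose that $\alpha'>0$ and $H(\alpha',\beta')>0$. Then $\alpha>0$, so $H(\alpha,\beta)\le0$, and monotonicity forces $\beta'>\beta$. We could therefore slide $(\alpha',\beta')$ to the left and lower its variance, a contradiction. The other implication is symmetric.

(4) Let $u^*\in[0,1]$ be the quantile level of a mode, and try the range starting at $\alpha=(1-\eta)u^*$. For $0<v<1$, the point $\alpha+\eta v$ lies between $v$ and $u^*$. The conditional quantile function therefore has derivative $\eta g(\alpha+\eta v)\le\eta g(v)$. Every distance between quantiles is multiplied by at most $\eta$, and hence so is the standard deviation. ∎

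For the ultra-myopic scheme, part 4 gives $D_t\le\eta_t^2(D_{t-1}+\sigma_t^2)$. Combining this with (2), for $0\le s\le t$,
$$\frac1{12M_t^2}\le\frac{D_t^{\rm my}}{q_t^2}\le\frac1{M_s^2}+\sum_{s<r\le t}\frac{\sigma_r^2}{q_{r-1}^2}.\tag{6}$$

**Lemma 2.** *Let $N=\max_{0\le s<T}\sigma_{s,T}/q_s$. Then $D_T^*\ge q_T^2N^2/12$.*

*Proof.* By (2), the density of $S_{s,T}$ is at most $1/\sigma_{s,T}$. By independence, so is that of $X_T$ given $\tau>s$. Conditioning further on $\tau>T$ multiplies this bound by at most $q_s/q_T$. Now apply the left inequality of (2). ∎

**Corollary 1.** $D_T^{\rm my}\le12\big(1+\sum_{t<T}(1-\eta_t^2)\big)D_T^*$.

*Proof.* Summation by parts turns the sum in (6), with $s=0$ and $t=T$, into $\sigma_{0,T}^2+\sum_{0<r<T}(1-\eta_r^2)\,\sigma_{r,T}^2/q_r^2$. Apply Lemma 2. ∎

This bound can grow linearly with $T$. We improve it in Section V.

## III. Equal tails lose at most a factor of four

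Write $U\preceq V$ if any two quantiles of $U$ are no farther apart than the corresponding quantiles of $V$. This is the *dispersive order*. It implies $\operatorname{Var}U\le\operatorname{Var}V$, and for log-concave densities it means that $I_U\ge I_V$.

We use a theorem of Lewis and Thompson [9], see also [10, Sec. 3.B]: *if $U\preceq V$, and $W$ is independent of both with a log-concave density, then $U+W\preceq V+W$.*

Let $W^*$ have as its density the symmetric decreasing rearrangement of the density of $W$. It is log-concave if $W$ is.

**Lemma 3.** *If $W$ has a log-concave density, then $W\preceq2W^*$.*

*Proof.* Let $I$ and $\tilde I$ be the profiles of $W$ and $W^*$. Their super-level sets have equal lengths, and $\tilde I$ is symmetric about $1/2$. We must show that $I\ge\tilde I/2$.

By reflection it suffices to take $u\le1/2$. For $y<\tilde I(u)$, the interval $\{I>y\}$ is longer than $1-2u$, so it contains a point $v<2u$. If $v\ge u$, concavity gives $I(u)\ge uy/v\ge y/2$. If $v<u$, it gives $I(u)\ge(1-u)y\ge y/2$. ∎

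**Theorem 1.** *In Problem 1, $D_t^{\rm eq}\le4D_t^*$ for every $t$. In fact, let $\mu_t$ be the conditional median under the equal-tail scheme $\tau^{\rm eq}$. For every admissible $\tau$, every estimate $\hat x$ and every $h\ge0$,*
$$\mathbb P\big[|X_t-\mu_t|>2h\mid\tau^{\rm eq}>t\big]\le\mathbb P\big[|X_t-\hat x|>h\mid\tau>t\big].$$
*The factor four cannot be lowered.*

*Proof.* Run the equal-tail scheme with the noises $W_t^*$, and let $Y_t$ have the resulting conditional law at tick $t$. This law is symmetric and log-concave.

First, following [2], we show that for every admissible $\tau$ and every set $B$ of Lebesgue measure $2h$,
$$\mathbb P[X_t\in B\mid\tau>t]\le\mathbb P[|Y_t|\le h].\tag{7}$$
Assume this at tick $t-1$, and let $p^*$ be the rearranged conditional density of $X_{t-1}$. Riesz's inequality [13, Thm. 3.7] says that $\iint f_1(x)f_2(y-x)f_3(y)\,dx\,dy$ does not decrease when three non-negative functions are rearranged. It gives
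$$\mathbb P[X_t\in B\mid\tau>t-1]\le\int p^*(x)\,\mathbb P[|x+W_t^*|\le h]\,dx\le\mathbb P[|Y_{t-1}+W_t^*|\le h].$$
The last step uses the induction hypothesis, because the second factor in the integrand is a mixture of indicators of symmetric intervals. For $t=1$ the resulting bound follows directly from the definition of $W_1^*$. Conditioning on silence multiplies the bound by at most $1/\eta_t$. Capping it at one gives (7).

Second, let $U_t$ have the conditional law of $X_t$ under the equal-tail scheme. We show that $U_t\preceq2Y_t$. By induction, Lemma 3, and two uses of the Lewis–Thompson theorem,
$$U_{t-1}+W_t\preceq2Y_{t-1}+W_t\preceq2Y_{t-1}+2W_t^*.$$
Both outer variables are now conditioned on the *same* quantile range, and this preserves the order.

Measuring quantiles from the median gives $\mathbb P[|U_t-\mu_t|>2h]\le\mathbb P[|Y_t|>h]$. With (7), this proves the tail inequality, and integration gives $D_t^{\rm eq}\le4D_t^*$.

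For sharpness take $T=1$, a unit exponential noise, and $\eta_1\to0$. The equal-tail interval has length asymptotic to $2\eta_1$, and the optimal one has length asymptotic to $\eta_1$. Both conditional laws become uniform, so the ratio of variances tends to four. ∎

## IV. The price of myopia is unbounded

**Theorem 2.** *For every large $T$, let $n=\lceil(\log T)/53\rceil$ and consider*
$$X_t=e^{1/n}X_{t-1}+E_t,$$
*where the $E_t$ are IID unit exponentials. Let the budget alternate between $n$ idle ticks with $\eta_t=1$, and $n$ active ticks with $\eta_t=e^{-2/n}$. Then*
$$D_T^{\rm my}\ge c\,(\log T)^2\,D_T^{\rm eq}\ge c\,(\log T)^2\,D_T^*.$$

The mechanism is as follows. Exponential noise leaves a tiny deficit near the left end of a nearly flat density. Centering responds by cutting almost entirely on the left. The surviving mass thus stays near the right end, where the noise of the next idle run lowers the peak. Each loss is minute, but the losses accumulate.

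After the reduction of Section II, the noises are $W_t=\sigma_tE_t$ with $\sigma_t=e^{-t/n}$. We do not center them. Note that $\sigma_t\le q_t\le e\sigma_t$. Throughout this section $n$ is large.

### A. The myopic peak keeps falling

**Lemma 4.** *Let $s_0$ be a positive multiple of $2n$, and let $s_1=s_0+4n^2$. Under the ultra-myopic scheme, if $M_{s_0}\ge20/n^2$, then $M_{s_1}\le(1-e^{-50n})M_{s_0}$.*

*Proof.* Put $M=M_{s_0}$, and note that $M\le1/\sigma_1<3$. Suppose that the conclusion fails. Then $M_t>(1-e^{-50n})M$ for $s_0\le t\le s_1$.

**Step 1: the density dips at the right end.** Let $t\in(s_0,s_1]$ be active. By (2), the predicted standard deviation is at most $q_{t-1}/M_t\le n^2\sigma_t$. The center of the silence interval is within two standard deviations of the predicted mean, and the interval omits probability at least $1/n$. Chebyshev's inequality gives
$$b_t-a_t\le n^3\sigma_t.\tag{8}$$

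The unnormalized predicted density $p$ obeys $\sigma_tp'=f_{t-1}-p\le M-p$. Its profile therefore starts at zero and obeys $I'\le(M-I)/(\sigma_tI)$. Integrating over the region where $I\ge M/2$, we get for all $u$,
$$1-I(u)/M\ge\tfrac12\exp\big(-2u/(\sigma_tM)\big).$$
For $u\le7\sigma_t/n$, this is at least $\frac12e^{-0.7n}$.

The cut removes mass at most $2q_{t-1}/n\le6\sigma_t/n$. Hence on the leftmost $\sigma_t/n$ of the retained mass, the density is at most $M_t(1-\frac14e^{-0.7n})$. It follows that $\Delta_L\ge\sigma_te^{-0.7n}/(12n)$.

Mass is removed on the right, because $p$ has unbounded support there. Lemma 1 and (8) give $\Delta_L\le3n^3\sigma_t\,(1-f_t(b_t)/M_t)$. Therefore
$$f_t(b_t)\le(1-e^{-0.8n})M_t.\tag{9}$$

**Step 2: the right end must advance.** Number the idle runs by $j=0,1,\dots$. The noise of run $j$ sums to at least $\ell_j=ne^{-2j-3}$, except with probability at most
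$$\mathbb P[E_1+\dots+E_n\le ne^{-2}]\le(ne^{-2})^n/n!\le e^{-n}.$$
For active $t$, let $G_t$ be the sum of $\ell_j$ over the runs before $t$. Let $s$ minimize $b_s-G_s$ over the active ticks in $(s_0,s_1]$. We claim that $s\le s_0+2n^2$.

Outside an event of probability $2ne^{-n}$, every active $r\in(s_0,s]$ satisfies
$$S_{r,s}\ge G_s-G_r\ge b_s-b_r .$$
At idle ticks $b_r=\infty$. So outside this event, the point $b_s$ meets all the upper constraints in formula (1) from $s_0$ to $s$. It also meets every lower constraint that a mode $m$ of $f_s$ meets. Hence
$$M_s-f_s(b_s)\le2ne^{-n}M+\mathbb E\,\big|f_{s_0}(m-S_{s_0,s})-f_{s_0}(b_s-S_{s_0,s})\big|.$$

The total variation of $f_{s_0}$ is $2M$, and the density of $S_{s_0,s}$ is at most $1/\sigma_{s_0+1}$. By (8), the expectation is at most $2Mn^3\sigma_s/\sigma_{s_0+1}$. If $s>s_0+2n^2$, this is at most $2Mn^3e^{-2n}$, and (9) is contradicted. The claim follows.

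**Step 3: the advance lowers the peak.** Counting only the first idle run after $s$,
$$b_{s_1}-b_s\ge G_{s_1}-G_s\ge ne^{-4}\sigma_s .$$
By (8) and Step 2, $b_{s_1}-a_{s_1}\le n^3e^{-2n}\sigma_s$. Thus $a_{s_1}-b_s\ge ne^{-5}\sigma_s$, and (1) gives
$$M_{s_1}\le M\,\mathbb P\Big[\sum_{i\ge1}e^{-i/n}E_i\ge ne^{-5}\Big].$$

With probability at least $e^{-49n}$, each of $E_1,\dots,E_{7n}$ is at most $e^{-6}$. These terms then contribute at most $ne^{-6}$. The remaining terms have total mean at most $ne^{-7}$, so independently they contribute at most $ne^{-6}$ with probability at least $1/2$. Since $2e^{-6}<e^{-5}$, we get $M_{s_1}\le(1-\frac12e^{-49n})M$, a contradiction. ∎

### B. The equal-tail peak does not

*Proof of Theorem 2.* The horizon contains more than $e^{51n}$ consecutive blocks of $4n^2$ ticks. By Lemma 4 the ultra-myopic peak falls below $20/n^2$. So (2) gives $D_T^{\rm my}\ge q_T^2n^4/4800$.

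For the equal-tail scheme, note that $2E_t^*$ has the Laplace density $\frac12e^{-|x|}$. Consider the walk with steps $2\sigma_tE_t^*$, started uniformly on $[-B/2,B/2]$ with $B=220n$, and cut with equal tails. The induction in Theorem 1 shows that its conditional law dominates $U_T$ in the dispersive order.

The unnormalized densities of this walk never exceed $1/B$. So its support at tick $r$ contains $[-B\sigma_r/2,B\sigma_r/2]$. Its increments $\hat S_{r,T}$ are symmetric and satisfy
$$\mathbb E\exp\frac{\hat S_{r,T}}{2\sigma_r}\le\prod_{i\ge1}\big(1-\tfrac14e^{-2i/n}\big)^{-1}\le e^{n/6}.$$
Hence $\mathbb P[|\hat S_{r,T}|>B\sigma_r/2]\le2e^{-54n}$.

Since $T\le e^{53n}$, a union bound in (1), started from the uniform density, shows that the final density at the origin is at least $1/(2B)$. By (2), $D_T^{\rm eq}\le(440\,n\,q_T)^2$. The ratio is therefore at least $cn^2$. ∎

**Corollary 2.** *The ratio of the total errors $\sum_tq_tD_t$ of the two schemes can also be of order $\log^2T$.*

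*Proof.* Return to the original coordinates, with $A=e^{1/n}$. The proof above gives $D_T^{\rm my}\ge cn^4$, and $D_t^{\rm eq}\le Cn^2$ for all $t\le T$. Append $T$ idle ticks. For either scheme, $A^{2k}D_T\le D_{T+k}\le A^{2k}(D_T+n)$.

Put $\Omega=q_T\sum_{k=1}^TA^{2k}\ge e^{T/n}\ge T$. The ultra-myopic total is at least $cn^4\Omega$, and the equal-tail total is at most $Cn^2\Omega$. ∎

## V. The price of myopia is at most polylogarithmic

**Theorem 3.** *In every instance of Problem 1,*
$$D_T^{\rm my}\le C(\log\Lambda)^8\,D_T^*,\qquad\text{where }\Lambda=2+\min\{T,\log(1/q_T)\}.$$

We shall show that once the density is much wider than the noise, it flattens geometrically and its peak almost stops falling.

In this section the scheme is ultra-myopic and the noises are centered. We also allow noise-free ticks, with $W_t=0$. Let $K$ be large, and put
$$\kappa=\frac1{100K},\qquad\lambda=c_0\kappa^2,\qquad\rho=\frac{\kappa\lambda}{100},\qquad\varepsilon=\frac\rho K.$$
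The absolute constant $c_0\le1$ is fixed in the proof of Lemma 5, and the constants $c,C$ in that proof do not depend on it. We write $\zeta$ for any quantity that is at most $e^{-cK}$ for large $K$. Thus $\zeta$ absorbs powers of $K$.

**Definition 1.** A *stage* is a stretch of ticks from $s\ge1$ to $s'$, with $q_{s'}=\lambda q_s$. The *tilt* of $f_t$, whose profile is $I_t$, is
$$\theta_t=\frac{q_t}{M_t}\sup\{|I_t'(u)|:\kappa q_t<u<(1-\kappa)q_t\}.$$

By (3), we always have $\theta_t\le1/\kappa$.

### A. A stage with small noise halves the tilt

**Lemma 5.** *If a stage has $\sigma_{s,s'}\le\varepsilon q_s/M_s$, then*
$$\theta_{s'}\le\theta_s/2+\zeta,\qquad M_{s'}\ge(1-C\kappa^{-2}\theta_s-\zeta)M_s.$$

*Proof.* Rescale so that $q_s=M_s=1$, and write $\theta=\theta_s$. By (6), $1/4\le M_t\le1$ throughout the stage. Put
$$L_t=\max_{s\le r\le t}(a_r+S_{r,t}),\qquad R_t=\min_{s\le r\le t}(b_r+S_{r,t}).$$
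Then (1) reads
$$f_t(x)=\mathbb E[f_s(x-S_{s,t});\,L_t\le x\le R_t].\tag{10}$$
By (4), $\max_r|S_{r,t}|\le\rho$ except with probability $\zeta$. Whenever we use (10), we discard this exceptional event at a cost of $\zeta$.

Let $\hat a=\max a_r$ and $\hat b=\min b_r$ over the stage. Let $x^-$ and $x^+$ cut off mass $\kappa\lambda/2$ from the two tails of $f_{s'}$. At the points that cut off mass $\kappa\lambda/4$, (3) gives $f_{s'}\ge\kappa/16$. By (10), those points lie in $[\hat a-\rho,\hat b+\rho]$. Since $f_{s'}\le1$,
$$\hat a\le x^--\kappa\lambda/5,\qquad\hat b\ge x^++\kappa\lambda/5.\tag{11}$$

Let $\Theta$ be the supremum of $|(\log f_s)'|$ over $(x^-,x^+)$. The main claim is
$$\Theta\le C\kappa^{-2}\theta+\zeta.\tag{12}$$

**Step 1: the claim implies the Lemma.** For $x,x'\in(x^-+\rho,x^+-\rho)$, (10) and (11) give
$$f_{s'}(x')\le e^{\Theta|x-x'|}f_{s'}(x)+\zeta .$$
Also $f_{s'}\ge\kappa/8$ there. Take $x$ in the range that defines $\theta_{s'}$, and take $x'=x\pm\kappa\lambda/4$. Concavity gives $|(\log f_{s'})'(x)|\le\Theta+\zeta$. So $\theta_{s'}\le4\lambda\Theta+\zeta$, which is at most $\theta/2+\zeta$ if $c_0$ is small enough.

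The profile of $f_s$ lies below its tangents and has supremum one. Hence $f_s\ge1-\Theta$ on $(x^-,x^+)$, and (10) gives $M_{s'}\ge1-\Theta-\zeta$.

It remains to prove (12). We may assume that $\Theta>\theta$. By reflection, we may also assume that $\Theta$ is the downward slope of $\log f_s$ at $x^+$. Then the mass $\nu$ of $f_s$ to the right of $x^+$ is at most $\min(\kappa,1/\Theta)$.

So the stage has cut mostly on the left. We shall find a tick at which Lemma 1 allows this only if (12) holds.

**Step 2: locating the intervals.** Let $\mu$ be the median of $f_s$, and let $z$ be the right end of $\{f_s\ge1/16\}$. To the right of $\mu$ we have $(\log f_s)'\le\theta$. Put
$$z_t=\min(z,b_s,\dots,b_t),\qquad y_t=(z_t-x^+)_++\kappa\lambda .$$
By (3) and (11),
$$z_{s'}\ge\min(z,x^+)\ge\mu+\tfrac7{16},\qquad z_t-z_{s'}\le(z_t-x^+)_+.\tag{13}$$

By (10), $f_{s'}\ge1/17$ on $[\max(\hat a,\mu)+\rho,\;z_{s'}-\rho]$. Its total mass is $\lambda$, so (13) gives
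$$z_{s'}-\hat a\le18\lambda.\tag{14}$$

Finally, $\nu\ge(z_t-x^+)_+/16$. Integrating (10) over $x>x^+$ also gives $\kappa\lambda/2\le\nu+\varepsilon$. Therefore
$$y_t\le19\min(\kappa,1/\Theta).\tag{15}$$

**Step 3: choosing a tick.** We measure the inward progress of the right end by
$$\Gamma_t=-\mathbb E\min(Z_t,Z_t'),\qquad\text{where } Z_t=\min(z+S_{s,t},R_t),$$
and $Z'$ is an independent copy of $Z$. Since $Z_t\le Z_{t-1}+W_t$, Jensen's inequality shows that $\Gamma_t$ is non-decreasing. By (4), $|\Gamma_t+z_t|\le C\varepsilon$. So (13) gives $\Gamma_{s'}-\Gamma_t\le y_t$.

From now on, let $t$ be the first maximizer of $a_r-K\Gamma_r$ over $s\le r\le s'$, and let $y=y_t$. Then $\hat a\le a_t+Ky$. With (13)–(15), this gives
$$z_t-a_t\le20y/\kappa,\qquad a_t\ge\mu+1/5.\tag{16}$$
In particular $t>s$, and so $a_t>a_{t-1}$. The noise is centered, so mass was removed on the left at tick $t$. By Lemma 1, the total deficit $\Delta=\Delta_L+\Delta_R$ of $f_t$ obeys $\Delta\le4\Delta_L$.

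**Step 4: two lower bounds on the total deficit.** By (11), $b_t\ge x^++y/6$. For $x\in[x^++y/12,\,x^++y/6]$, compare (10) at $x$ and at $x^++\rho$. This gives $f_t(x)\le e^{-\Theta y/14}M_t+\zeta$. Since $\Theta y\le19$,
$$\Delta\ge c\,\Theta y^2-\zeta.\tag{17}$$

Next, (10) gives $f_t(x)\le\frac1{16}+\mathbb P[Z_t\ge x]$. So the mode $m$ of $f_t$ is at most $z_t+\rho$. Let $w\ge0$ be least with $\mathbb P[Z_t\ge b_t-w]\ge1/16$. To the right of $b_t-w$ we have $f_t\le1/8\le M_t/2$. Hence
$$\Delta\ge w/2.\tag{18}$$

**Step 5: noise forces progress on the right.** For $s\le r<t$ with $\sigma=\sigma_{r,t}>0$, we show that
$$\Gamma_t-\Gamma_r\ge c\,\frac{\sigma^2}{\sigma+w}.\tag{19}$$
Put $S=S_{r,t}$ and $V=Z_r+S$, with independent copies $S'$ and $V'$. Then $Z_t\le\min(V,b_t)$. Since $S-S'$ is symmetric and independent of $Z_r-Z_r'$,
$$\Gamma_t-\Gamma_r\ge\tfrac12\,\mathbb E\big(|S-S'|-|Z_r-Z_r'|\big)_++\mathbb E\big(\min(V,V')-b_t\big)_+ .$$
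If $\mathbb P[V\ge b_t+\sigma]\ge1/32$, then the second term is at least $c\sigma$.

Otherwise $V\in[b_t-w,b_t+\sigma]$ with probability at least $1/32$. By independence, $Z_r$ also gives probability at least $1/32$ to some interval of length $\sigma+w$. Divide that interval into at most $9(\sigma+w)/\sigma$ pieces of length at most $\sigma/8$. The Cauchy–Schwarz inequality gives
$$\mathbb P[|Z_r-Z_r'|\le\sigma/8]\ge c\,\sigma/(\sigma+w).$$
The density of $S$ is at most $1/\sigma$, so $\mathbb P[|S-S'|\ge\sigma/4]\ge1/2$. The first term now gives (19).

**Step 6: an upper bound on the left deficit.** By the choice of $t$, we have $a_t-a_r\ge K(\Gamma_t-\Gamma_r)$ for $r<t$. Ticks with $\sigma_{r,t}=0$ thus contribute nothing to $L_t-a_t$. Group the others by the power of two $v$ for which $v\le\sigma_{r,t}<2v$. By (19) and (4),
$$\mathbb E[L_t-a_t]\le\sum_{v\le\varepsilon}Cv\exp\Big(-\frac{cKv}{v+w}\Big)\le\frac{Cw}K+\zeta.$$
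Here the terms with $v\le w$ give $Cw/K$, and the others give $\zeta$.

For $a_t\le x\le m$, compare (10) at $m$ and at $x$. Because $x-\rho>\mu$,
$$M_t\le e^{\theta(m-x)}f_t(x)+\mathbb P[L_t>x]+\zeta .$$
Hence $M_t-f_t(x)\le\theta(m-x)+\mathbb P[L_t>x]+\zeta$. By (15) and (16), $m-a_t\le21y/\kappa\le C$. Integrating over $x$ gives
$$\Delta\le4\Delta_L\le C\theta y^2/\kappa^2+Cw/K+\zeta .$$

For large $K$, (18) lets us absorb $Cw/K$ into the left side. Then (17) gives $\Theta y^2\le C\theta y^2/\kappa^2+\zeta$. Since $y\ge\kappa\lambda$, this proves (12). ∎

### B. Summing over the stages

*Proof of Theorem 3.* Take $K=C_0\log\Lambda$, with $C_0$ a large constant. It suffices to show that
$$M_T\ge c\,\varepsilon/N.\tag{20}$$
Indeed $\varepsilon=cK^{-4}$, so (2) and Lemma 2 then give $D_T^{\rm my}\le Cq_T^2N^2K^8\le CK^8D_T^*$.

Let $t_0$ be the first tick with $M_{t_0}<\varepsilon/N$. If there is none, we are done. Applying (6) to this single tick gives $M_{t_0}\ge\varepsilon/(5N)$.

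By part 3 of Lemma 1, we may split any cut into successive optimal cuts, by inserting noise-free ticks. Do this so that every mass $\lambda^jq_{t_0}\ge q_T$ occurs. The inequality $\sigma_{s,T}\le Nq_s$ remains true at the inserted ticks.

The time after $t_0$ now consists of stages, followed by an incomplete stage. Every complete stage satisfies the hypothesis of Lemma 5. Every stage, complete or not, adds at most $N^2/\lambda^2$ to the sum in (6).

After $j$ stages the tilt is at most $2^{-j}/\kappa+\zeta$. So the next stage lowers the peak by a fraction at most $C\kappa^{-3}2^{-j}+\zeta$. Choose $j_0\le C\log K$ so that the first of these terms sums to at most $1/4$ over $j\ge j_0$. We treat three parts separately.

- Over the first $j_0$ stages, (6) keeps the peak above $c\varepsilon/N$, because $j_0/\lambda^2\le1/\varepsilon^2$.
- Among the later complete stages, those without noise leave the peak unchanged, by part 2 of Lemma 1. At most $\Lambda$ of them contain noise, and $\Lambda\zeta\le1/4$ for large $C_0$. Together they lower the peak by at most a half.
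- The incomplete stage costs at most another constant factor, by (6).

This proves (20). ∎

## VI. Concluding remarks

### A. When myopia is harmless

Suppose that the gain $A$ and the budget $\eta$ are constant, the noise is IID, and $|A|\eta\ne1$. Put $\varrho=\min\{|A|\eta,\,1/(|A|\eta)\}$. The terms of the sum in (6) then form a geometric sequence, and each is at most $N^2$. Hence $D_T^{\rm my}\le12D_T^*/(1-\varrho^2)$ for all $T$. In contrast, the budget in Theorem 2 exactly balances the instability over each period.

### B. The trade-off for a single tick

The proof of part 4 of Lemma 1 uses only unimodality. So every unimodal source of variance $\sigma^2$ can be sampled at rate $1-\eta$ with mean square error at most $\eta^3\sigma^2$. The uniform density attains this value. This is the exact worst case of the trade-off that [1] approaches through the Gauss inequality, and it needs no symmetry.

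### C. What remains open

Our bounds on the price of myopia have exponents two and eight. We expect the lower one to be correct, but have not proved this. The constant we obtain in Theorem 2 is very small. That theorem rules out a guarantee that is uniform over systems and horizons, and it does not predict a large loss at practical horizons.

We have also taken the budget as given. Since Theorem 1 holds for every budget, a designer who optimizes the budget alone, and always cuts equal tails, loses at most a factor of four.
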